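\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mI}{\mathbb{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\tX}{\tilde{\mathbf{X}}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bdelta}{\bm{\delta}}
\newcommand{\BSigma}{\bm{\Sigma}}
\newcommand{\BLambda}{\bm{\Lambda}}
\newcommand{\BOmega}{\bm{\Omega}}
\newcommand{\spc}{\mathcal{S}_{Y|\X}}
\newcommand{\vect}{\mathrm{Vec}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\eop}{\hfill$\Box$}

\begin{document}
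\begin{frontmatter}
\title{On the asymptotic normality of principal asymmetric least squares via an exact linear equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the asymptotic normality of the principal asymmetric least squares (PALS) estimator of Soale and Dong (2020). The estimation error solves an exact linear equation, whose matrix is bounded below by a fixed multiple of the sample Gram matrix. The law of large numbers and the central limit theorem then finish the proof, and no density is needed. The original statement requires two repairs: its covariance formula must be corrected, and the influence function in that formula must have finite variance. Counterexamples show that neither repair can be avoided.
\end{abstract}
\begin{keyword}
asymptotic normality \sep expectile regression \sep influence function \sep sufficient dimension reduction.
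\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $Y$ be a real response and $\X\in\R^p$ a predictor. In sufficient dimension reduction (Li, 1991; Cook, 1998), $\X$ is replaced by a few linear combinations $\B^\top\X$ that satisfy
\begin{equation}\label{sdr}
Y\indep\X\mid\B^\top\X.
\end{equation}
The smallest column space of such a matrix $\B$, when it exists, is the central space $\spc$.

Li, Artemiou and Li (2011) estimated directions in $\spc$ by minimizing a hinge loss plus a variance penalty. Wang, Shin and Wu (2018) used the check loss, and Soale and Dong (2020) used the expectile loss of Newey and Powell (1987). The last method is called principal asymmetric least squares (PALS). Shin, Shin and Artemiou (2024) give an overview of this family.

The main theoretical result of Soale and Dong (2020) is their Theorem 3, the asymptotic normality of the PALS candidate matrix. Its proof computes a population Hessian through a lemma on differentiating expectations of non-Lipschitz functions, under conditions on several conditional densities. It then appeals to Theorem 5.23 of van der Vaart (2000), which rests on empirical process theory. The simplest alternative we know is the convexity method of Hjort and Pollard (1993). That method requires a local quadratic expansion of the objective, a lemma that makes the expansion uniform, and a lemma that transfers it to the minimizers.

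The proof in this paper needs none of these steps. We rewrite the sample normal equation, without remainder, as $\bH_n\bdelta=\bG_n$, where $\bdelta$ is the estimation error. A lower bound on $\bH_n$ holds whatever the value of $\bdelta$, and it gives consistency and the root-$n$ rate at once. One further inequality identifies the limit of $\bH_n$.

The ingredients have precedents. Mean value expansions of a score are classical (Newey and McFadden, 1994, Section 3), and they appear for expectiles in Zhang and Li (2017), among others. Two-sided bounds on the slopes of the expectile score are used by Gu and Zou (2016). The observation that a weight changes only when a residual changes sign goes back, to our knowledge, to the covariance estimation in Newey and Powell (1987). Our contribution is to combine them into a complete elementary proof for PALS, and to correct the statement. As printed, the theorem is false: its covariance is wrong even for a Gaussian linear model, and its hypotheses do not ensure that a limit distribution exists. All our comments concern the 2020 arXiv version. We have not compared it with the journal version (Soale and Dong, 2022).

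Section 2 sets up the population problem, and Section 3 states the limit theorem. Section 4 shows why the two repairs are necessary, and Section 5 concludes. Appendix A proves the results of Sections 2 and 3, and Appendix B those of Section 4.

\section{Population level equation}

The following condition is assumed throughout.
\begin{itemize}
\item[(C1)] $E(Y^2)<\infty$, $E(\|\X\|^2)<\infty$, and $\BSigma=\mathrm{Var}(\X)$ is nonsingular.
\end{itemize}
Fix $\lambda>0$. For a level $\tau\in(0,1)$, let $w(c)=\tau$ if $c>0$ and $w(c)=1-\tau$ if $c\le0$. Put
$$\rho(c)=w(c)c^2,\qquad \psi(c)=w(c)c=\int_0^c w(t)\,dt,\qquad \kappa=\min(\tau,1-\tau).$$
Thus $\rho'=2\psi$ and $0<\kappa\le w\le1$. PALS centers the predictor, so it is unaffected by translations of $\X$, and we take $E(\X)=\bm0$. With $\tX=(1,\X^\top)^\top$, $\btheta=(\alpha,\bbeta^\top)^\top$ and $\bD=\diag(0,\BSigma)$, the population objective is
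\begin{equation}\label{pop}
L(\btheta)=\btheta^\top\bD\btheta+\lambda E\{\rho(Y-\btheta^\top\tX)\}.
\end{equation}

\begin{lemma}\label{lem}
For any distribution satisfying (C1), centered or not, the function (\ref{pop}) has a unique minimizer $\btheta_0=(\alpha_0,\bbeta_0^\top)^\top$. It is the only solution of
\begin{equation}\label{ne}
\bD\btheta=\lambda E\{\psi(Y-\btheta^\top\tX)\tX\}.
\end{equation}
\end{lemma}

Equation (\ref{ne}) also yields Theorem 1 of Soale and Dong (2020), a result of the type introduced by Li and Duan (1989). It explains the interest in $\bbeta_0$, but the asymptotic analysis does not use it.

\begin{theorem}\label{unb}
If $\B$ is a basis of $\spc$ and $E(\X|\B^\top\X)$ is a linear function of $\B^\top\X$, then $\bbeta_0\in\spc$.
\end{theorem}

\section{Sample level asymptotics}

Let $E_n$ denote the average over $n$ i.i.d.\ copies of $(\X,Y)$. Write $\bar\X=E_n(\X)$ and $\hat\BSigma=E_n(\X\X^\top)-\bar\X\bar\X^\top$. The PALS slope $\hat\bbeta$ is obtained by minimizing
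\begin{equation}\label{sam}
\bbeta^\top\hat\BSigma\bbeta+\lambda E_n[\rho\{Y-\alpha-\bbeta^\top(\X-\bar\X)\}]
\end{equation}
over $(\alpha,\bbeta)$. Almost surely $\hat\BSigma$ is nonsingular for all large $n$, so the choice of $\hat\bbeta$ for singular $\hat\BSigma$ is immaterial. Let $\xi=Y-\btheta_0^\top\tX$, and define
\begin{equation}\label{Hg}
\bH=\bD+\lambda E\{w(\xi)\tX\tX^\top\},\qquad
\bg=\lambda\psi(\xi)\tX-\begin{pmatrix}0\\ \X\X^\top\bbeta_0\end{pmatrix}.
\end{equation}
The matrix $\bH$ is positive definite because $w\ge\kappa$. Let $\bs$ consist of the last $p$ entries of $\bH^{-1}\bg$.

For levels $0<\tau_1<\cdots<\tau_K<1$, write $\bbeta_k,\hat\bbeta_k,\xi_k,\bg_k,\bs_k$ for the values of $\bbeta_0,\hat\bbeta,\xi,\bg,\bs$ at $\tau_k$. The candidate matrix and its estimator are
$$\BLambda=\sum_{k=1}^K\bbeta_k\bbeta_k^\top,\qquad \hat\BLambda=\sum_{k=1}^K\hat\bbeta_k\hat\bbeta_k^\top.$$
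We use two more conditions.
\begin{itemize}
\item[(C2)] $P(\xi_k=0)=0$ for every $k$ with $\bbeta_k\ne\bm0$.
\item[(C3)] $E(\|\bg_k\|^2)<\infty$ for every $k$.
\end{itemize}

\begin{theorem}\label{main}
Under (C1)--(C3),
$$\sqrt n\,\{\vect(\hat\BLambda)-\vect(\BLambda)\}\overset{D}{\longrightarrow}N(\bm0,\BOmega),$$
where
\begin{equation}\label{omega}
\BOmega=(\bI_{p^2}+\bK_{p,p})\Big\{\sum_{k=1}^K\sum_{l=1}^K(\bbeta_k\bbeta_l^\top)\otimes E(\bs_k\bs_l^\top)\Big\}(\bI_{p^2}+\bK_{p,p})
\end{equation}
and $\bK_{p,p}$ is the symmetric matrix that sends $\vect(\mathbf A)$ to $\vect(\mathbf A^\top)$ for all $\mathbf A\in\R^{p\times p}$.
\end{theorem}

Conditions (C1) and (C2) follow from the hypotheses of Soale and Dong (2020). These include finite second moments and a Lebesgue density for $\X$ given $Y=y$, for every $y$. Every hyperplane then has conditional probability zero, so $\BSigma$ is nonsingular and $P(\xi_k=0|Y)=0$ when $\bbeta_k\neq\bm0$. Their support condition and their three continuity and domination conditions are not needed.

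Condition (C3) is not among their hypotheses, but it says only that the expectations in (\ref{omega}) exist. Indeed, write $\bH^{-1}\bg=(s_0,\bs^\top)^\top$. The first row of $\bH$ expresses $s_0$ as a linear combination of $\psi(\xi)$ and the entries of $\bs$, and $\psi(\xi)$ is square integrable by (C1). Hence $\bg$ is square integrable if and only if $\bs$ is. Finite fourth moments of $\X$ and $Y$ suffice.

\section{Comparison with the original statement}

We first show that (C3) cannot be weakened for a single level with nonzero slope.

\begin{theorem}\label{nec}
Assume (C1) and (C2), with $K=1$ and $\bbeta_1\ne\bm0$. If $\sqrt n(\hat\BLambda-\BLambda)$ is bounded in probability, then (C3) holds.
\end{theorem}

After a sign and a factor of 2 are cancelled, the covariance printed in Appendix B of Soale and Dong (2020) is (\ref{omega}) with $\bH$ and $\bg$ replaced by
$$\bH^\circ=\bD+\lambda\tau E\{\mI(\xi\ge0)\tX\tX^\top\},\qquad \bg^\circ=\lambda\psi(\xi)\tX-\bD\btheta_0,$$
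where $\mI$ denotes an indicator. Their Hessian has one more term. It is zero, because it involves the factor $\tau\xi+\max(-\xi,0)$ conditionally on $\xi=0$. Thus $\bH^\circ$ omits the negative residuals, and $\bg^\circ$ omits the sampling variation of $\hat\BSigma$.

To see the effect, take $p=2$, $K=1$, $\tau=1/2$ and $\lambda=2$. Let $\varepsilon\sim N(0,1)$ be independent of $\X=(X_1,X_2)^\top$, and consider two models:
\begin{align*}
\textrm{I: }&Y=2X_1+\varepsilon, &&\X\sim N(\bm0,\bI_2);\\
\textrm{II: }&Y=X_1+\frac{\tanh X_1}{E(X_1\tanh X_1)}+\varepsilon, &&f_\X(\mathbf x)=\frac{3}{2\pi}(1+\|\mathbf x\|^2)^{-5/2}.
\end{align*}
Both satisfy all the original hypotheses, as verified in Appendix B. In both, $\X$ and $Y$ are centered, $\BSigma=\bI_2$ and $E(\X Y)=(2,0)^\top$. Since $\lambda w\equiv1$, equations (\ref{ne}) and (\ref{Hg}) give
$$\bbeta_0=(1,0)^\top,\quad \xi=Y-X_1,\quad \bH=\diag(1,2,2),\quad \bs=(Y-2X_1)\X/2.$$
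Formula (\ref{omega}) assigns to the entry $\hat\Lambda_{21}$ the variance of the second entry of $\bs$.

In model I, this variance is $\mathrm{Var}(\varepsilon X_2/2)=1/4$. One can confirm the value directly, since $\hat\bbeta$ is exactly half the ordinary least squares slope. On the other hand, the last row of $\bH^\circ$ is $(0,0,3/2)$ and the last entry of $\bg^\circ$ is $(X_1+\varepsilon)X_2$, so the printed formula gives $8/9$. Correcting the Hessian alone would give $1/2$. Both $\bH^\circ$ and $\bg^\circ$ must therefore be replaced.

In model II, $\xi-\varepsilon$ is bounded. Hence $\bg^\circ$ is square integrable and the printed covariance is finite. But $E(X_1^2X_2^2)=\infty$, so the last entry $(\xi-X_1)X_2$ of $\bg$ is not square integrable. By Theorem \ref{nec}, $\sqrt n(\hat\BLambda-\BLambda)$ has no limit distribution. The original hypotheses thus do not imply asymptotic normality with any covariance.

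\section{Conclusion}

The limit theory of PALS follows from two properties of the loss: the slopes of $\psi$ lie between two positive constants, and they are constant on each side of zero. The first gives consistency and the rate, and the second gives the limit. No density enters because $\psi$ has no jump.

Condition (C2) keeps probability mass away from the kink of $\psi$. A condition of this kind is natural, since even a univariate sample expectile can have a non-normal limit at an atom (Holzmann and Klar, 2016). The argument does not cover the hinge and check losses, whose derivatives do jump.

\section*{Appendix A}

\noindent{\bf Proof of Lemma \ref{lem}}. The loss $\rho$ is strictly convex with $\kappa c^2\le\rho(c)\le c^2$, and $E(\tX\tX^\top)$ is positive definite. So $L$ is finite and strictly convex, and it tends to infinity with $\|\btheta\|$. Since $|\rho'(c)|\le2|c|$, dominated convergence allows differentiation under the expectation. The gradient vanishes exactly when (\ref{ne}) holds. \eop

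\medskip

\noindent{\bf Proof of Theorem \ref{unb}}. Let $(\alpha_*,\bbeta_*)$ minimize $L$ over $\R\times\spc$, and let $\xi_*$ be its residual. At this point $\partial L/\partial\alpha=0$, and half the gradient in $\bbeta$ is $\mathbf v=\BSigma\bbeta_*-\lambda E\{\psi(\xi_*)\X\}$, which satisfies $\B^\top\mathbf v=\bm0$. Now $\xi_*$ is a function of $(\B^\top\X,Y)$, while (\ref{sdr}) and linearity give
$$E(\X|\B^\top\X,Y)=\BSigma\B(\B^\top\BSigma\B)^{-1}\B^\top\X.$$
Hence $\mathbf v=\BSigma\B\mathbf a$ for some $\mathbf a$, and $\B^\top\mathbf v=\bm0$ forces $\mathbf a=\bm0$. So (\ref{ne}) holds, and $\bbeta_0=\bbeta_*$. \eop

\medskip

\noindent{\bf Proof of Theorem \ref{main}}. Fix one level, and let $\hat\bD=\diag(0,\hat\BSigma)$. Taking $\alpha-\bbeta^\top\bar\X$ as the intercept leaves the slope unchanged and turns (\ref{sam}) into (\ref{pop}) for the empirical distribution. Write its minimizer as $\btheta_0+\bdelta$. By Lemma \ref{lem}, almost surely for all large $n$,
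$$\hat\bD(\btheta_0+\bdelta)=\lambda E_n\{\psi(\xi-\tX^\top\bdelta)\tX\}.$$
Because $\psi$ is the integral of $w$, each observation satisfies
$$\psi(\xi-\tX^\top\bdelta)=\psi(\xi)-\bar w\,\tX^\top\bdelta,\qquad \bar w=\int_0^1w(\xi-t\tX^\top\bdelta)\,dt\in[\kappa,1].$$
Substitution gives the exact equation
\begin{equation}\label{key}
\underbrace{\{\hat\bD+\lambda E_n(\bar w\tX\tX^\top)\}}_{\bH_n}\,\bdelta
=\underbrace{\lambda E_n\{\psi(\xi)\tX\}-\hat\bD\btheta_0}_{\bG_n}.
\end{equation}

\emph{Step 1: consistency.} The strong law of large numbers and (\ref{ne}) give $\bG_n\to\bm0$ almost surely. In the positive semidefinite order, $\bH_n\ge\lambda\kappa E_n(\tX\tX^\top)$, and the right side has a positive definite limit. Hence $\bH_n^{-1}=O(1)$ and $\bdelta\to\bm0$ almost surely.

\emph{Step 2: the limit of $\bH_n$.} Fix $\eta>0$. Once $\|\bdelta\|\le\eta$, we have $\bar w=w(\xi)$ for every observation with $|\xi|>\eta\|\tX\|$, because $\xi-t\tX^\top\bdelta$ keeps its sign for $0\le t\le1$. For the other observations, $|\bar w-w(\xi)|\le1$. The strong law therefore gives, almost surely,
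$$\limsup_{n\to\infty}\|\bH_n-\bH\|\le\lambda E\{\|\tX\|^2\,\mI(|\xi|\le\eta\|\tX\|)\}.$$
Let $\eta\to0$ along a sequence. If $\bbeta_0\ne\bm0$, then (C2) and dominated convergence show that $\bH_n\to\bH$ almost surely.

\emph{Step 3: normality.} We have $E(\bg)=\bm0$ by (\ref{ne}). Since $\bar\X=O_P(n^{-1/2})$,
\begin{equation}\label{Gn}
\bG_n=E_n(\bg)+\begin{pmatrix}0\\ \bar\X\bar\X^\top\bbeta_0\end{pmatrix}=E_n(\bg)+O_P(n^{-1}).
\end{equation}
By (C3) and Step 1, $\bdelta=\bH_n^{-1}\bG_n=O_P(n^{-1/2})$. Put $\bb=\hat\bbeta-\bbeta_0$. If $\bbeta_0\ne\bm0$, Step 2 gives $\bb=E_n(\bs)+o_P(n^{-1/2})$, and so
\begin{align*}
\hat\bbeta\hat\bbeta^\top-\bbeta_0\bbeta_0^\top&=\bb\bbeta_0^\top+\bbeta_0\bb^\top+\bb\bb^\top\\
&=E_n(\bs\bbeta_0^\top+\bbeta_0\bs^\top)+o_P(n^{-1/2}).
\end{align*}
This also holds if $\bbeta_0=\bm0$, because $\bb\bb^\top=O_P(n^{-1})$. Summing over the levels and using $\vect(\bs_k\bbeta_k^\top)=\bbeta_k\otimes\bs_k$, we obtain
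$$\sqrt n\,\vect(\hat\BLambda-\BLambda)=(\bI_{p^2}+\bK_{p,p})\,\sqrt n\,E_n\Big(\sum_{k=1}^K\bbeta_k\otimes\bs_k\Big)+o_P(1).$$
The vector being averaged has mean zero, and its covariance is the double sum in (\ref{omega}). The central limit theorem completes the proof. \eop

\section*{Appendix B}

This appendix supports Section 4 only. It is not used in the proof of Theorem \ref{main}.

\medskip

\noindent{\bf Proof of Theorem \ref{nec}}. Equations (\ref{key}) and (\ref{Gn}) and Steps 1 and 2 were obtained without (C3). In the Frobenius norm,
$$\|\hat\BLambda-\BLambda\|_F\ge\|\bb\|\,(\sqrt2\,\|\bbeta_0\|-\|\bb\|).$$
Since $\bb\to\bm0$, the hypothesis gives $\bb=O_P(n^{-1/2})$. The first entry of $\bG_n$ is $\lambda E_n\{\psi(\xi)\}=O_P(n^{-1/2})$, and $(\bH_n)_{11}\ge\lambda\kappa$. The first row of (\ref{key}) thus gives $\bdelta=O_P(n^{-1/2})$. By (\ref{key}) and (\ref{Gn}), $\sqrt nE_n(\bg)$ is tight.

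The rest is the classical converse of the central limit theorem. Suppose an entry $\zeta$ of $\bg$ has infinite variance. Let $\phi$ be its characteristic function and $\zeta'$ an independent copy. For $t\ne0$, Fatou's lemma gives
$$n\{1-|\phi(t/\sqrt n)|^2\}=nE[1-\cos\{t(\zeta-\zeta')/\sqrt n\}]\to\infty.$$
Hence $\phi(t/\sqrt n)^n\to0$ for all $t\ne0$. Characteristic functions are continuous at zero, so no subsequence of $\sqrt nE_n(\zeta)$ converges in distribution. This contradicts tightness. \eop

\medskip

\noindent{\bf Verification of the original hypotheses for models I and II}. In both models, $(\X,Y)$ has a continuous positive density on $\R^3$ bounded by $C(1+\|\mathbf x\|^2+y^2)^{-5/2}$, where $C$ is a generic constant. This follows from $1+\|\X\|^2+Y^2\le C(1+\|\X\|^2)(1+\varepsilon^2)$ and the decay of the normal density. So the second moments are finite, $\X$ has support $\R^2$, and $\X$ has a density given $Y=y$ for every $y$.

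It remains to check conditions 1--3 in Theorem 5 of Soale and Dong (2020). Fix $\alpha\in\R$ and linearly independent $\bbeta,\bm\gamma\in\R^2$. Put $U=-\bbeta^\top\X$, $V=\bm\gamma^\top\X$ and $r=Y+U-\alpha$. The conditions concern the functions
\begin{equation}\label{cond}
E(M|U=u,V=v,Y=y)\,f_{U|V,Y}(u|v,y),
\end{equation}
where $M$ is either $1$ or an entry of $\{\tau r+\max(-r,0)\}\tX$. They hold if each function (\ref{cond}) is continuous in $u$ and bounded in absolute value by some $c(v,y)$ with $E\{c(V,Y)\}<\infty$.

The vector $(U,V,Y)$ is an invertible linear image of $(\X,Y)$. Its density is therefore continuous, positive, and at most $C(1+u^2+v^2+y^2)^{-5/2}$. Also, $M$ is a continuous function of $(U,V,Y)$ with $|M|\le C(1+U^2+V^2+Y^2)$. So (\ref{cond}) is continuous in $u$, and we may take
$$c(v,y)=C(1+v^2+y^2)^{-3/2}/f_{V,Y}(v,y).$$
Its expectation is $C\iint(1+v^2+y^2)^{-3/2}\,dv\,dy<\infty$. Finally, the last clause of their Theorem 5 asks that $E\{\mI(r\ge0)\tX\tX^\top\}$ be continuous in $(\alpha,\bbeta)$. This holds by dominated convergence, since $P(r=0)=0$. \eop

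\end{document}
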